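# An Asymptotic Formula for the Margin Error of the Hard Margin Gaussian Kernel Classifier in Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hard margin case of the conditional geometric score model, with a Gaussian kernel of fixed width, on noisy data whose inputs have a bounded density on a bounded subset of $\mathbb R^n$. The sample size tends to infinity first. We prove that the fraction of support vectors and the probability that a new point violates the margin are both given by one explicit integral of the label noise, up to an error which tends to zero as $n\to\infty$, uniformly over the distributions. Up to the same error, this integral always bounds the misclassification probability, and equals it for a set of distributions which is open and dense in total variation. The integrand is the reciprocal of Gardner's storage capacity.

*MSC:* 62H30, 68T10, 90C25, 32U05
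*Keywords:* support vector classification, Gaussian kernel, conditional value-at-risk, overfitting, separating polynomial

## 1 Introduction

In two-class classification, we draw $(x_1,y_1),\dots,(x_\ell,y_\ell)\in\mathbb R^n\times\{\pm1\}$ independently from a distribution $P$ and predict the label of a new point. Put $\eta(x):=P\{y=1\mid x\}$. The least possible error is the Bayes risk $R^*:=\mathrm E\min\{\eta,1-\eta\}$.

Gotoh & Takeda [14] minimize the conditional value-at-risk, at level $\beta$, of the negative signed distance to a hyperplane. Their conditional geometric score (CGS) model coincides with the $\nu$-support vector classification, $\nu=1-\beta$, while its optimal value is negative. Otherwise it is nonconvex. Their best predictions came from the nonconvex range, and they left the use of kernels in this range to future work.

For the Gaussian kernel, the population problem has a nonnegative value whenever $1-\beta\le2R^*$. The sample problem nevertheless has a negative value, since every sample is separable. Its solution therefore fits the noise, and the population problem does not describe it. Steinwart [21] identified $\nu=2R^*$ as the critical parameter. Belkin, Ma & Mandal [4] showed that the margin of a classifier fitting all the labels is at most $\exp(-c\ell^{1/n})$, so margin bounds are vacuous. For least squares interpolation with the same kernel, spectral calculations predict an unbounded risk [19, 20].

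For the nearest neighbor rule, which also fits all the labels, Cover & Hart [9] found the limiting error $\mathrm E[2\eta(1-\eta)]$. In this paper, we find the corresponding formula for the hard margin end of the kernel CGS model, when $n$ is large. With $Z$ standard normal and $[t]^\pm:=\max\{\pm t,0\}$, define

$$\Gamma(\eta):=\inf_{b\in\mathbb R}\Big\{\eta\,\mathrm E([b+Z]^-)^2+(1-\eta)\,\mathrm E([b+Z]^+)^2\Big\},\qquad \bar\Gamma:=\mathrm E\,\Gamma(\eta(x)).\tag{1}$$

Assume that the inputs have a bounded density with bounded support, fix the kernel width, and let $\ell\to\infty$. Up to an error $\varepsilon_n\to0$ depending only on $n$, we show that

i) the fraction of support vectors and the probability of a margin violation equal $\bar\Gamma$,

ii) a separating polynomial of least degree has $\bar\Gamma$ coefficients per data point,

iii) the misclassification probability is at most $\bar\Gamma$, with equality for an open dense set of distributions.

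The function $\Gamma$ is known as the threshold for linear separability of independent Gaussian features with biased labels (Gardner [13], Candès & Sur [7]; see also [12]). For fair labels, ii) is Cover's theorem [8]. Here the features are monomials of unbounded degree in a fixed number of variables, and the density and the noise are arbitrary. We know of no published formula in this setting.

Section 2 states the theorem, and Section 3 reduces it to a question on polynomials. Section 4 answers a local version of that question for band-limited functions. Section 5 connects these functions to polynomials, and Section 6 completes the proof. Section 7 compares the result with the nearest neighbor rule.

## 2 The Kernel CGS Model

### 2.1 Formulation

Let $H$ be the reproducing kernel Hilbert space of $\exp(-|x-x'|^2/2\sigma^2)$. After rescaling the inputs, $\sigma=1$. The kernel CGS problem is

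$$\underset{\|w\|_H=1,\ b,\ \alpha}{\text{minimize}}\quad \alpha+\frac1{(1-\beta)\ell}\sum_{i}[-y_i(w(x_i)+b)-\alpha]^+ .\tag{2}$$

For $\alpha\le0$, each summand has expectation at least $2R^*|\alpha|$. This gives the threshold mentioned above. For $\beta>1-1/\ell$, Problem (2) is equivalent to

$$\text{minimize }\|w\|_H\quad\text{subject to}\quad y_i(w(x_i)+b)\ge1,\quad i=1,\dots,\ell\tag{3}$$

(see [14, Section 4.1]). Let $f_\ell=w+b$ solve (3). If only one label occurs, $f_\ell$ is that constant.

Let $s_\ell$ be the number of *support vectors*, i.e., of constraints with a positive multiplier. Averaging over the sample and a new point, define

$$M_\ell:=\mathrm P\{yf_\ell(x)<1\},\qquad R_\ell:=\mathrm P\{y\ne\operatorname{sign}f_\ell(x)\}.$$

Thus $M_\ell$ is the probability that a new loss exceeds the optimal value-at-risk in (2). Finally, let $d_\ell$ be the least degree of a polynomial $p$ with $y_ip(x_i)>0$ for all $i$, and put $N_d:=\binom{d+n}n$.

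### 2.2 The Main Theorem

**Assumption 2.1** *The distribution of $x$ has a bounded density with bounded support, and both labels have positive probability.*

**Theorem 2.2** *There is a universal sequence $\varepsilon_n\to0$ such that the following hold for every fixed width and every $P$ satisfying Assumption 2.1. All limits are for $\ell\to\infty$.*

1. $\limsup\mathrm E|s_\ell/\ell-\bar\Gamma|\le\varepsilon_n$ *and* $\limsup\mathrm E|N_{d_\ell}/\ell-\bar\Gamma|\le\varepsilon_n$.
2. $\limsup|M_\ell-\bar\Gamma|\le\varepsilon_n$. *In particular,* $\limsup R_\ell\le\bar\Gamma+\varepsilon_n$.
3. *Among the distributions satisfying Assumption 2.1, those with* $\limsup|R_\ell-\bar\Gamma|\le\varepsilon_n$ *contain a set which is open and dense in total variation.*

## 3 Support Vectors and Separating Polynomials

In this section, $n$ and $P$ are fixed, and constants may depend on them. Put $\ell_1:=\ell^{1/n}$, and let $\|p\|$ be the supremum norm on a cube $Q$ containing the support. We call polynomials *tame* if their degrees are $O(\ell_1)$ and their norms are $e^{O(\ell_1)}$. Their coefficients are then also $e^{O(\ell_1)}$. We use the Remez inequality [6]:

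$$|\{x\in Q:|p(x)|\le t\|p\|\}|\le4n|Q|\,t^{1/d}\qquad(p\neq0,\ \deg p\le d).\tag{4}$$

For convenience, append $2\ell$ further independent points to the sample.

**Lemma 3.1** *Fix $\delta\in(0,1)$ and $C_0$. There is $A$ such that, with probability tending to one, the following holds for all $1\le d\le C_0\ell_1$ and all index sets $I$ with $|I|\ge(1+\delta)N_d$. With $t_d:=\exp(-A\sqrt{d\ell_1})$, no polynomial $q$ of degree at most $d$ satisfies either of*

▷ *$\|q\|=1$ and $|q(x_i)|\le t_d$ on $I$,*

▷ *$|q(x_i)-y_i|\le t_d$ on $I$, where both labels occur in $I$.*

*Proof.* By general position, the inequalities indexed by $I$ define a bounded polytope. If $q$ exists, this polytope has a vertex $q'$ with $\|q'\|\ge1$ in the first case, and with $\|q'\pm1\|\ge1$ in the second. The vertex is determined by $N:=N_d$ points and one of at most $4^N$ choices of values. A further $m:=\lceil\delta N\rceil$ points lie in a set determined by $q'$, whose probability is at most $Ct_d^{1/d}$ by (4). Hence failure has probability at most

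$$4^N(3e\ell/N)^N(3e\ell/m)^m\big(Ce^{-A\sqrt{\ell_1/d}}\big)^m .$$

Since $\ell/N\le n!(\ell_1/d)^n$, this is at most $\exp(-\sqrt{d\ell_1})$ for large $A$. We sum over $d$. □

**Lemma 3.2** *With probability tending to one, the following holds. Suppose a tame $p$ satisfies $y_ip(x_i)\ge1$ at all but $m$ points of a subset of the sample. Then a tame polynomial of degree at most $\deg p+2(n!\,m)^{1/n}+O(1)$ does so on the whole subset.*

*Proof.* For each subset $B$ of the sample, we construct a tame $q_B$, of degree at most $2(n!|B|)^{1/n}+O(1)$, with $q_B\le-1$ on $B$ and $q_B\ge1$ on the rest of the sample.

For bounded $|B|$, take $\ell^{6|B|+1}\prod_{z\in B}|x-z|^2-1$. This works because, with probability tending to one, all mutual distances exceed $\ell^{-3}$.

For larger $|B|$, let $d$ be least with $N_d>|B|$. Then $d\le(n!|B|)^{1/n}$ and $N_d\le1.1|B|$. Choose $q$ of degree at most $d$ with $\|q\|=1$ which vanishes on $B$. By Lemma 3.1, the set $B'$ of other points with $|q|\le t_d$ has at most $|B|/2$ elements. By induction, we may put

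$$q_B:=(1+\|q_{B'}\|)\,t_d^{-2}q^2-q_{B'} .$$

The bounds on the successive degrees decrease geometrically, so $\sum\log(1/t_d)=O(\ell_1)$ and $q_B$ is tame.

Now choose $|c|\le1/2$ with $|p+c|\ge1/(4\ell)$ on the sample. Use $4\ell(p+c)q_B$, where $B$ consists of the points of the subset at which $p+c$ has the wrong sign. □

**Proposition 3.3** *With probability tending to one, $N_{d_\ell}\le s_\ell+o(\ell)$. Moreover, $s_\ell\le N_d+o(\ell)$ whenever a tame polynomial of degree $d$ satisfies $y_ip(x_i)\ge1$ on the sample.*

*Proof.* Put $E:=2n[\log\|w\|_H]^+/\log\ell$. We compare $E$ with the other quantities.

(a) If $p=\sum c_ax^a$, the function $pe^{-|x|^2/2}$ has squared norm $\sum a!\,c_a^2$ in $H$. Problem (3) has the same solution when restricted to its support vectors. Therefore $E\le d+o(\ell_1)$ if a tame $p$ of degree $d$ satisfies $y_ip(x_i)\ge1$ on the support vectors.

(b) Let $I$ index the support vectors, and let $d$ be least with $N_d\ge s_\ell$. Extend $I$ to a set $I'$ of size $\lceil(1+\delta)N_d\rceil$. By Lemma 3.1, $\max_{I'}|q|\ge t_d\|q\|$ in degree $d$. The polynomials vanishing on $I'\setminus I$ thus restrict to a subspace of $\mathbb R^I$ of dimension $m\ge s_\ell-\delta N_d-1$.

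By choosing a maximal minor of a basis, we can prescribe the values $y_i$ in some $m$ coordinates, with all other coordinates bounded by $m$. The resulting polynomial is tame. Lemma 3.2 and (a), with $\delta\to0$, give $E\le(n!\,s_\ell)^{1/n}+o(\ell_1)$.

(c) The function $w$ is entire, with $|w(z)|\le\|w\|_He^{|\operatorname{Im}z|^2}$. By Cauchy's estimate, its homogeneous part of degree $j$ is at most $\|w\|_HC^jj^{-j/2}$ on $Q$. Hence $f_\ell$ is within $\exp(-c\delta\ell_1\log\ell)$ of a polynomial of degree $d:=\lceil E+\delta\ell_1\rceil$, and $d_\ell\le d$. Also $f_\ell(x_i)=y_i$ on $I$, where both labels occur. Lemma 3.1 gives $s_\ell\le(1+\delta)N_d$.

The first assertion follows from (b) and (c), and the second from (a) and (c). □

## 4 Classification by Band-Limited Functions

This section treats a homogeneous local problem. We first locate its threshold in a limiting model, and then reduce the errors to an extremely small level. The second step is needed because Lemma 3.2 is cheap only when the fraction of errors is far below $n^{-n}$.

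### 4.1 The Local Problem

Let $K=-K$ be a convex body, with support function $h_K$ and polar $K^\circ$. Identify $\mathbb R^n/L\mathbb Z^n$ with a cube of side $L$. Put

$$\Xi:=K\cap L^{-1}\mathbb Z^n,\qquad N:=|\Xi|,\qquad k(x):=\frac1N\sum_{\xi\in\Xi}e^{2\pi i\xi\cdot x}.$$

We give the torus total mass $N$. Then $k$ is the reproducing kernel of the space $\mathbb F$ of real trigonometric polynomials with frequencies in $\Xi$. Write $k_j:=k(\cdot-x_j)$. For $a=(a_+,a_-)\ge0$, put $|a|:=a_++a_-$ and $\Gamma(a):=|a|\Gamma(a_+/|a|)$.

**Proposition 4.1** *For $\gamma\in(0,1)$, there are $n_0$ and $c>0$ with the following property. Let $n\ge n_0$, let $K$ be arbitrary, and let $L$ be large enough in terms of $K$ and $\gamma$. Let the points with labels $\pm1$ form independent Poisson processes of intensities $a_\pm$.*

1. *If $\Gamma(a)+\gamma|a|\le1$, there is a random real function $g$ for which the expected number of points with $y_jg(x_j)<1$ is at most $n^{-3n}N$. It is the Fourier transform of a measure on $K$ whose expected total variation is $O(N)$ as $L\to\infty$.*
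2. *If $\Gamma(a)-\gamma|a|\ge1$, there are random weights $\alpha_j\in[0,1/c]$ with $\mathrm E\|\sum\alpha_jy_jk_j\|^2\le e^{-n^2}N$. They satisfy $\alpha_j\ge1$ on an independent thinning in which both labels have intensity at least $c$.*

We may add points in part 1 and delete points in part 2. In part 1, $a$ ranges over a compact set. In part 2, we can thin until $\Gamma(a)=1+\gamma$ and $|a|\le2/\gamma$. By a finite covering, it suffices to treat one total intensity $\rho$ and one label probability $\eta\in(0,1)$, with $\rho\Gamma(\eta)<1$ in part 1 and $\rho\Gamma(\eta)>1$ in part 2.

Give each point an independent standard exponential mark $u_j$, and fix a small $\delta>0$. In part 1, we may arrange that only points with $u_j\ge3\delta$ need to be classified. Rescale so that $|K|=1$. In this section, limits are taken along any sequence $(n,K,L)$ with $n\to\infty$ and $L$ sufficiently large. Constants $C$ depend only on $\rho,\eta,\delta$.

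Let $k_\infty$ be the Fourier transform of $1_K$. The sharp Hausdorff–Young inequality [2] gives $\int|k_\infty|^p\le(e/p)^{n/2}$ for $p\ge2$. By convergence of Riemann sums,

$$\int k^p\le2(e/p)^{n/2}\qquad(p\le n\text{ even}).\tag{5}$$

Put $\tau:=e^{-\sqrt n}$ and $k_\tau:=k1\{|k|<\tau\}$. Taking $p\approx\sqrt n$ in (5), we see that $\{|k|\ge\tau\}$ has measure at most $C^nn^{-n/4}$.

**Lemma 4.2** *Take a connected multigraph on $v$ vertices, fix the position of one vertex, and integrate $\prod_{\text{edges }ij}k(x_i-x_j)$ over the others. The integral lies in $[0,1]$, and equals $1$ for a tree with every edge doubled. It tends to zero if either*

▷ *some two vertices cannot be separated by deleting two edges, or*

▷ *the graph has no loops, has at least $2(v-1)$ edges, and is not a doubled tree.*

*Proof.* Fix a spanning tree, and give the other edges independent uniform frequencies in $\Xi$. Flow conservation determines the frequencies of the tree edges, and the integral is the probability that they all lie in $\Xi$.

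If some tree edge lies on two fundamental cycles, this probability is at most $\sup_c\mathrm P\{\xi+\xi'+c\in\Xi\}\le\int|k|^3$, which tends to zero by (5). Otherwise every fundamental cut has at most two edges. In the absence of loops, there are then at most $2(v-1)$ edges, with equality only for a doubled tree. □

Let $\mathrm E_0$ denote Palm expectation, in which a point $x_0=0$ with an independent label and mark is added. For a random matrix $B$ indexed by the points, put

$$[\![B]\!]_p:=\big(\mathrm E\operatorname{tr}|B|^p/\rho N\big)^{1/p}.$$

These norms obey Hölder's inequality. For $p\ge2$ and translation-covariant $B$, they bound the $L^p(\mathrm E_0)$ norm of the length of row or column $0$.

Let $G_{ij}:=k(x_i-x_j)$, $A_{ij}:=k_\tau(x_i-x_j)$ and $A^{(2)}_{ij}:=A_{ij}^2$. Then

$$[\![G]\!]_p,\ [\![A]\!]_p,\ [\![A^{(2)}]\!]_p\le Cp.\tag{6}$$

Indeed, expand an even trace moment over the at most $p^p$ patterns of equal indices. Each integral is at most one. For $k$ this is Lemma 4.2. For $k-k_\tau$ and $k_\tau^2$, which have $L^1$ and $L^\infty$ norms at most one, we integrate along a spanning tree.

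**Lemma 4.3** *Let $F$ be locally Lipschitz in the marks, have all moments, and be unchanged when a point of mark zero is deleted. Let $\nabla$ be the gradient in the marks. Under $\mathrm E$ or $\mathrm E_0$,*

$$\|F-\mathrm EF\|_p\le2p\|\nabla F\|_p\qquad(p\ge2).$$

*Proof.* The Poisson Poincaré inequality [17] bounds the variance by the integrated squared effect of adding one point. Apply Hardy's inequality

$$\int_0^\infty(\psi(u)-\psi(0))^2e^{-u}du\le4\int_0^\infty\psi'(u)^2e^{-u}du$$

to that point, and also to $x_0$ under $\mathrm E_0$. The Mecke formula gives $\operatorname{Var}F\le4\mathrm E|\nabla F|^2$. For centered $F$, apply this to $|F|^{p/2}$ and use $(\mathrm E|F|^{p/2})^2\le\|F\|_p^{p-2}\|F\|_2^2$. We obtain $\|F\|_p^2\le(4+p^2)\|\nabla F\|_p^2$. □

### 4.2 The Limiting Model

We adapt the tree expansions used for message passing algorithms [1]. Choose an orthonormal basis of bounded functions $\vartheta(y,u)$ which contains $1$. A *tree* $(\vartheta;\mathsf F)$ consists of a root carrying a basis function and a finite, possibly empty, forest $\mathsf F$ of branches.

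For a forest $\mathsf F$, join each of its roots to a fixed position $x$. Form the product of $k$ over the edges and of the basis functions over the vertices. Let $W_{\mathsf F}(x)$ be its multiple Wiener–Itô integral against the compensated Poisson process, with $W_\emptyset:=1$. A single tree gives an element of $\mathbb F$.

By the diagram formula [17, Chapter 12], a joint moment of the $W_{\mathsf F}(0)$ is a sum over partitions of their vertices. Each block has size at least two and contains at most one vertex from each factor. The resulting graph has no loops and has at least $2(v-1)$ edges. By Lemma 4.2, only doubled trees survive. These are exactly the pairings of trees from different factors by isomorphisms, which is Wick's rule.

Consequently, the variables indexed by single trees converge, with all moments, to independent centered Gaussians $W_{\mathsf T}$. Jointly with them, $W_{\mathsf F}(0)$ converges to the Wick product $W_{\mathsf F}$ over its trees. Also $\mathrm EW_{(\vartheta;\mathsf F)}^2=\rho\,\mathrm EW_{\mathsf F}^2$.

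Let $\mathcal G$ be the closed span of these Gaussians. Let $\mathcal H$ be the $L^2$ space generated by them and an independent pair $(y,u)$. The products $\vartheta W_{\mathsf F}$ form an orthogonal basis of $\mathcal H$, so

$$\mathcal J(\vartheta W_{\mathsf F}):=\rho^{-1/2}W_{(\vartheta;\mathsf F)}$$

defines an isometry of $\mathcal H$ onto $\mathcal G$. With $\mathcal P$ the projection onto $\mathbb R\oplus\mathcal G$, define

$$\mathcal Sr:=\sqrt\rho\,\mathcal Jr+\rho\,\mathcal Pr,\qquad \mathcal E(b+Z):=b+Z+\rho^{-1/2}\mathcal J^{-1}Z\quad(Z\in\mathcal G).$$

These operators represent summation over the sample and evaluation at a sample point.

**Lemma 4.4** *Let $r$ be a finite combination of the $\vartheta W_{\mathsf F}$. Define $r_j$ by evaluating the same combination at point $j$, with that point deleted from the process, and put $\tilde f:=\sum r_jk_j$. Then $\mathrm E\tilde f(0)^2\to\|\mathcal Sr\|^2$. Under $\mathrm E_0$, the pair $(r_0,\tilde f(x_0))$ converges to $(r,\mathcal E\mathcal Sr)$ in law and in second moments, jointly with the label and mark.*

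*Proof.* For $r=\vartheta W_{\mathsf F}$, the pathwise formula for multiple integrals gives

$$\tilde f=W_{(\vartheta;\mathsf F)}+\rho(\mathrm E\vartheta)\,k*W_{\mathsf F}.$$

Adding a point changes a multiple integral by the sum of the terms obtained by placing one vertex at that point. In $W_{(\vartheta;\mathsf F)}(0)$, placing the root at $0$ gives $\vartheta W_{\mathsf F}(0)$. For any other vertex, the second-moment graphs have no loops and $2(v-1)+2$ edges, and are negligible.

If $\mathsf F$ has at most one tree, then $k*W_{\mathsf F}=W_{\mathsf F}$. Suppose it has at least two. Then

$$\mathrm E(k*W_{\mathsf F})(0)^2=\int k(z)\,\mathrm E[W_{\mathsf F}(0)W_{\mathsf F}(z)]\,dz .$$

Here the two forests span the same blocks. A cut between $0$ and $z$ contains the edge $0z$. It also contains an edge of each copy if there are blocks on both sides, and two edges of one copy otherwise. Thus the integral tends to zero.

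Finally, place a vertex of $(k*W_{\mathsf F})(0)$ at $0$. The second-moment graphs have no loops and $2(v-1)$ edges. They are not doubled trees, since the convolution variable has a single edge to some block. These terms are negligible too. □

### 4.3 An Auxiliary Convex Program

Let $\varphi$ be $C^1$, zero exactly on $(-\infty,0]$, and equal to one on $[1,\infty)$, with $0\le\varphi'\le2$. In this section $w:=\varphi(u/\delta)$ denotes a weight. Given $0\le m<M$ and thresholds $\kappa_{\pm1}$, consider

$$\underset{f\in\mathbb F}{\text{minimize}}\quad\frac12\|f\|^2+\sum_jw_j\Big(M[y_jf(x_j)-\kappa_{y_j}]^--m[y_jf(x_j)-\kappa_{y_j}]^+\Big).\tag{7}$$

Call $(\alpha,v)$ *admissible* for $(y,u)$ if $\alpha\in[mw,Mw]$, with $\alpha=Mw$ when $yv<\kappa_y$ and $\alpha=mw$ when $yv>\kappa_y$. The solution of (7) is $f=\sum\alpha_jy_jk_j$, where each $(\alpha_j,f(x_j))$ is admissible. Write $\Phi c:=\sum c_jk_j$, so that $G=\Phi^*\Phi$.

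**Lemma 4.5**

1. *If $f'$ solves (7) without point $j$, then $0\le y_j(f-f')(x_j)\le M$. Also $\mathrm E_0f(x_0)^2\le CM^2$.*
2. *The solution is Lipschitz in the marks. Its Jacobian is $R\Phi D$, where $R$ is a contraction and $D$ is diagonal with $\|D\|\le CM$.*
3. *Suppose $\alpha'\in\mathcal H$ and $(\alpha',\mathcal E\mathcal S(y\alpha'))$ is almost surely admissible. Then $\mathrm Ef(0)^2\to\|\mathcal S(y\alpha')\|^2$. For each $s>0$,*
$$\limsup\mathrm P_0\{u_0>\delta,\ y_0f(x_0)<\kappa_{y_0}-s\}\le\mathrm P\{\alpha'>M/2\}.$$

*Proof.* Write $\alpha_j=w_ja_j$, where $-a_j$ is a subgradient of the loss. If $f'$ is the solution for other weights $w'_j$, monotonicity of subgradients gives

$$\|f-f'\|^2\le\Big\langle\sum_j(w_j-w'_j)a_jy_jk_j,\ f-f'\Big\rangle .$$

This proves part 2 and the first claim of part 1. Similarly, $\|f\|\le\|\sum\alpha_j^\circ y_jk_j\|$, where $(\alpha_j^\circ,0)$ is admissible and depends only on $(y_j,u_j)$. Hence $\mathrm Ef(0)^2\le M^2(\rho+\rho^2)$, which completes part 1.

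For part 3, approximate $y\alpha'$ within $\epsilon$ by a finite combination, and let $\tilde f=\sum\tilde\alpha_jy_jk_j$ be as in Lemma 4.4. The admissible pair $(\hat\alpha,\hat v)$ nearest to $(\tilde\alpha_0,\tilde f(x_0))$ is at $L^2$ distance $O(\epsilon)+o(1)$ from it. We have

$$\mathrm E(f-\tilde f)(0)^2=\rho\,\mathrm E_0\big[(\alpha_0-\tilde\alpha_0)\,y_0(f-\tilde f)(x_0)\big].$$

By part 1 and monotonicity,

$$\mathrm E(f-\tilde f)(0)^2+\rho\,\mathrm E_0\big[|\alpha_0-\hat\alpha|\,|f(x_0)-\hat v|\big]\le O(\epsilon)+o(1).$$

On the event in part 3, the last product is at least $Ms/4$ unless $\hat\alpha>3M/4$. Letting $\epsilon\to0$ proves both claims. □

Below, $S_\theta$ is a $C^1$ function which vanishes on $[-\theta,\theta]$, with $|S_\theta'|\le1$ and $|S_\theta(t)-t|\le2\theta$. Also $\chi_\theta:\mathbb R\to[0,1]$ is $C^1$, zero for $|t|\le\theta/2$ and one for $|t|\ge\theta$, with $|\chi_\theta'|\le4/\theta$.

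### 4.4 The Separable Case

*Proof of Proposition 4.1, part 1.* Here $\rho\Gamma(\eta)<1$.

*Step 1: a solution of the limiting model.* Put $q:=y(b+Z)$, with $Z$ a unit vector of $\mathcal G$. By continuity, there is $\kappa_0>0$ such that $\rho\min_b\mathrm E([\kappa_0-q]^+)^2=1$. Fix the minimizing $b$. Its optimality and Gaussian integration by parts give

$$1/\rho=\kappa_0\,\mathrm E[\kappa_0-q]^++\mathrm P\{q<\kappa_0\}.$$

For large $T$, put $r:=y\min\{[\kappa-q]^+,Tw\}$, choosing $\kappa$ so that $\rho\mathrm Er^2=1$. As $T\to\infty$, we have $\kappa\to\kappa_0$, and

$$\varsigma:=1-\rho\,\mathrm P\{0<\kappa-q<Tw\}$$

has a positive limit.

The map $Z\mapsto\sqrt\rho\mathcal Jr$ preserves the unit sphere of $\mathcal G$. By the Hermite expansion, it transforms an inner product $t$ into $\sum c_it^i$, where $c_i\ge0$, $\sum c_i=1$ and $\sum ic_i=1-\varsigma$. Since $1-t^i\le i(1-t)$, it is a contraction. At its fixed point,

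$$\mathcal Sr=\varsigma Z+\rho\mathrm Er,\qquad\mathcal E\mathcal Sr=\varsigma(Z+r)+\rho\mathrm Er.$$

Thus $\alpha':=yr/\varsigma$ satisfies Lemma 4.5(3) with

$$m=0,\qquad M=T/\varsigma,\qquad\kappa_y=\kappa-yb',\qquad b':=b-\rho\mathrm Er/\varsigma .$$

Let $f$ solve this instance of (7). Put $g_0:=f+b'$ and $h^0_j:=-y_j[\kappa-y_jg_0(x_j)]^+$, so that $y_j(g_0(x_j)-h^0_j)\ge\kappa$.

*Step 2: repeated correction.* We correct the violations successively, in the spirit of [18]. With $\theta_t:=2^{-t}\kappa/16$, define

$$r^{t+1}_j:=-\varphi(u_j/\delta-2)S_{\theta_t}(h^t_j),\qquad h^{t+1}:=Ar^{t+1}-m_{t+1},$$

where $m_{t+1}:=\mathrm E_0(Ar^{t+1})_0$ is a constant. Let $\pi_t:=\mathrm P_0\{u_0>\delta,\ |h^t_0|>\theta_t/2\}$. Lemma 4.5(3) and the Gaussian tail give $\pi_0\le e^{-T}$ for large $T$ and then large $n$.

Let $H_t$ and $J_t$ be the Jacobians of $h^t$ and $r^t$, and put $b_t(p):=[\![H_t]\!]_p+\|h^t_0\|_p$. By (6) and Lemmas 4.3 and 4.5, $b_0(p)\le CTp^2$. Further, $[\![J_{t+1}]\!]_p\le Cb_t(p)$ and $H_{t+1}=AJ_{t+1}$. Hölder's inequality and Lemma 4.3 give

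$$b_{t+1}(p)\le C(t+2)p^2\,b_t\Big(\frac{t+2}{t+1}p\Big),\qquad\text{so}\qquad b_t(p)\le T(C(t+1)p)^{2t+2}.$$

Write $B$ for any factor of the form $(T(t+2)p)^{C(t+1)}$. We now improve this crude bound. Define

$$\Psi:=\sum_jA_{0j}^2\,\varphi(u_j/\delta-1)\chi_{\theta_t}(h^t_j).$$

Interchanging the points $0$ and $j$ and applying Cauchy–Schwarz, we get $\mathrm E_0\Psi\le C\sqrt{\pi_t}$.

We use twice the inequality

$$|J^\top v|^2\le|v|\,|JJ^\top v|.\tag{8}$$

First, $\nabla\Psi=J^\top v$, where $[\![J]\!]_p\le B$ and $v$ is column $0$ of $A^{(2)}$. We have $|v|\le\tau|A_{\cdot0}|$, while $JJ^\top v$ is a column of a matrix of norm at most $B$. Lemma 4.3 gives $\|\Psi\|_p\le B(\sqrt{\pi_t}+\sqrt\tau)$.

Second, row $j$ of $J_{t+1}$ vanishes unless $u_j>2\delta$ and $|h_j^t|>\theta_t$. Hence $\nabla h_0^{t+1}=J_{t+1}^\top v$, where $v$ is $A_{\cdot0}$ restricted to those rows, and $|v|^2\le\Psi$. By (8) and Lemma 4.3,

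$$\|h^{t+1}_0\|_p\le B(\pi_t+\tau)^{1/8}.\tag{9}$$

Put $p_t:=2^tT$, and suppose $\pi_t\le e^{-p_t}$ and $p_t<n^2$. For $p=p_{t+1}$,

$$\log(2eB/\theta_{t+1})\le C(t+1)(t+1+\log T)\le\min\{p_t,\sqrt n\}/20,$$

provided we fix $T$ large and then take $n$ large. By (9) and Markov's inequality, $\pi_{t+1}\le e^{-p_{t+1}}$.

Stop at the first $t_*$ with $p_{t_*}\ge n^2$. Put $\bar r:=\sum_{t=1}^{t_*}r^t$ and $g_1:=g_0+\Phi\bar r-\sum_{t=1}^{t_*}m_t$. On the sample,

$$g_1=(g_0-h^0)+\sum_{t<t_*}(h^t+r^{t+1})+h^{t_*}+z,\qquad z:=(G-I-A)\bar r .$$

Thus $y_0(g_1(x_0)-z_0)\ge2\kappa/3$ whenever $u_0\ge3\delta$, except with probability $e^{-n^2}$. Also $\|\bar r_0\|_{n^2}\le\exp(C\log^2n)$.

*Step 3: close points.* It remains to cancel $z$. Put $\psi:=k_\infty(\cdot/4)^2$. Its spectrum lies in $K/2$, and its integral is $4^n$. Call two points of the cube *neighbors* if $|k|$ or $\psi$ is at least $\tau$ at their difference. As after (5), a point has at most $n^{-n/5}$ neighbors in expectation.

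Call $j$ *regular* if

▷ it and each of its neighbors have at most $20$ neighbors,

▷ no other point lies in $x_j+n^{-5}K^\circ$,

▷ $|z_j|\le\tau^{-1/2}$.

The first two conditions fail with probability $O(n^{-4n})$, since $|K^\circ|\le1$ for large $n$ by the Blaschke–Santaló inequality. If only the third fails, some neighbor has $|\bar r_i|>\tau^{-1/2}/20$. Interchanging the two points and using Cauchy–Schwarz bounds this probability by $2e^{-n^2/2}$.

For a regular $j$ and each neighbor $i$, choose $\xi_i\in K/40$ with $\xi_i\cdot(x_j-x_i)=n^{-5}/40$. Define

$$\psi_j(x):=\psi(x-x_j)\prod_i\frac{\sin2\pi\xi_i\cdot(x-x_i)}{\sin2\pi\xi_i\cdot(x_j-x_i)} .$$

This function has spectrum in $K$, equals one at $x_j$, vanishes at its neighbors, and is bounded by $n^{120}\psi(x-x_j)$. Put $g:=g_1-\sum_{j\text{ regular}}z_j\psi_j$. At a regular point $i$,

$$|g(x_i)-g_1(x_i)+z_i|\le n^{120}\sqrt\tau\sum_jv_j,\qquad v_j:=\psi(x_i-x_j)/\tau .$$

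The sum runs over the regular $j\neq i$ which have a neighbor but are not neighbors of $i$. In particular $v_j\le1$.

Pair each such $j$ with one of its neighbors. Each pair meets at most $41$ others, so a family of disjoint pairs carries at least $1/42$ of $\sum v_j$. Since $2^v\le1+v$ on $[0,1]$, the quantity $2^{\sum v_j/42}$ is at most the sum of $\prod v_j$ over all families of disjoint ordered neighbor pairs. By the Mecke formula, its expectation is at most $\exp(C4^n\tau^{-1}n^{-n/5})\le e$. Therefore $\sum v_j\le42n^2$, except with probability $e2^{-n^2}$.

It follows that $2g/\kappa$ fails on an expected $O(n^{-4n}N)$ of the required points. The bound on its total variation follows from the moments of its coefficients. □

### 4.5 The Inseparable Case

*Proof of Proposition 4.1, part 2.* Choose $\delta$ so that $e^{-\delta}\rho\Gamma(\eta)=(1+c_1)^2$ with $c_1>0$.

*Step 1: the limiting model.* We claim that, for some $M$, there is $\alpha'\in[w,Mw]$ with $\mathcal S(y\alpha')=0$. Otherwise we can separate zero from the weakly compact convex image of this interval. Since $\langle\mathcal Sr,g\rangle=\rho\langle r,\mathcal Eg\rangle$, there is then $g=b+Z$ of norm one, with $Z\in\mathcal G$, such that

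$$M\,\mathrm E\big(w[y\mathcal Eg]^-\big)<\mathrm E\big(w[y\mathcal Eg]^+\big)\le C.\tag{10}$$

Put $\xi:=1\{u\ge\delta\}[yg]^-$. Its norm is bounded below, because both labels have positive probability. By (1),

$$\|\xi\|\ge(1+c_1)\rho^{-1/2}\|Z\|=(1+c_1)\|\mathcal Eg-g\|.$$

By the Gaussian tail, there is $T$ independent of $g$ such that $\xi':=\min\{\xi,T\}$ has norm at least $\|\xi\|/(1+c_1/2)$. Consequently,

$$T\,\mathrm E\big(w[y\mathcal Eg]^-\big)\ge\mathrm E\,\xi'(\xi-|\mathcal Eg-g|)\ge\|\xi'\|\big(\|\xi'\|-\|\mathcal Eg-g\|\big)\ge c_2>0.$$

This contradicts (10) for large $M$, which we now fix.

Use (7) with $m=1$ and $\kappa_{\pm1}=0$. For a large constant $t_0$, put $M_{t_0}:=M$ and $M_{t+1}:=M_t+t^{-2}$. Let $f_t$ be the solution for $M_t$, and let $\epsilon_t:=\mathrm Ef_t(0)^2$. Lemma 4.5(3) gives $\epsilon_{t_0}\le e^{-t_0}$ for large $n$. It suffices to prove $\epsilon_t\le e^{-t}$ up to $t=n^2$. Assume it for some $t<n^2$, and write $f:=f_{t+1}$ and $\epsilon:=\epsilon_{t+1}$.

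*Step 2: an $L^1$ bound.* Put $v^\pm:=\rho\,\mathrm E_0\big(w_0[y_0f(x_0)]^\pm\big)$. The optimality conditions give

$$\epsilon=v^+-M_{t+1}v^-,\qquad\sqrt{\epsilon\epsilon_t}\ge\mathrm Ef(0)f_t(0)\ge v^+-M_tv^- .$$

Hence $\epsilon\le\epsilon_t$ and $v^+\le Ct^2\epsilon_t$. By Lemma 4.5(1), adding point $0$ does not decrease $y_0f(x_0)$. Its label and mark are independent of the solution before the addition. Therefore

$$\mathrm E|f(0)|\le Cv^+\le Ct^2e^{-t}.\tag{11}$$

*Step 3: concentration.* Put $\theta:=t^{-3}$, $h:=k_\tau*S_\theta(f)$ and $\Psi:=k_\tau^2*\chi_\theta(f)$. The gradients of $h(x)$ and $\theta\Psi(x)/4$ have the form $D\Phi^*v_x$. Here $v_x$ is $R^*$ applied to the projection on $\mathbb F$ of

$$k_\tau(x-\cdot)S'_\theta(f)\qquad\text{or}\qquad k_\tau(x-\cdot)^2\,\theta\chi_\theta'(f)/4,$$

respectively. In the first case $\|v_x\|^2\le\Psi(x)\le1$, and in the second $\|v_x\|\le\tau$. In both, $\int v_xv_x^*\,dx\preceq4I$, since the convolutions have norm at most two.

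With $\Sigma:=\Phi\Phi^*$, Jensen's inequality and (6) give

$$\frac1N\mathrm E\int\|\Sigma v_x\|^pdx\le\frac1N\mathrm E\int\langle v_x,\Sigma^pv_x\rangle\,dx\le\frac4N\mathrm E\operatorname{tr}G^p\le(Cp)^p .$$

Use $|\Phi^*v|^2\le\|v\|\|\Sigma v\|$, stationarity and Lemma 4.3. We obtain

$$\|\Psi(0)\|_p\le\frac{4\epsilon}{\theta^2}+\frac{Cp^{3/2}\sqrt\tau}\theta,\qquad\|h(0)-\mathrm Eh(0)\|_p\le Cp^{3/2}\|\Psi(0)\|_p^{1/4}.$$

For $p=t$, the last bound is at most $\theta e^{-4}$ if $t_0$ and $n$ are large. Also $|\mathrm Eh(0)|\le\theta$ by (11). Thus $[|h(0)|-2\theta]^+$ has $L^2$ norm at most $e^{-2t}$.

Since $k*f=f$, we have, with all functions evaluated at zero,

$$\epsilon=\mathrm E\,f(f-S_\theta(f))+\mathrm E\,fh+\mathrm E\,f\cdot\big((k-k_\tau)*S_\theta(f)\big)\le4\theta\,\mathrm E|f|+e^{-2t}+\epsilon/2.$$

By (11), $\epsilon\le Ce^{-t}/t+2e^{-2t}\le e^{-t-1}$. This completes the induction. The required thinning consists of the points with $u_j\ge\delta$. □

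## 5 Weighted Polynomials

We now show that, after multiplication by a suitable weight, polynomials are locally band-limited, with a prescribed density of degrees of freedom. In one variable this is familiar from approximation with varying weights [22]. Throughout, $N:=D^n/n!$.

**Proposition 5.1** *Let $n$ be large, let $\lambda$ be a probability density on $\mathbb R^n$, and let $\epsilon>0$. There are a smooth function $V$ and two finite families $(Q_j,K_j)$ of nonoverlapping cubes and symmetric convex bodies. For each family, $\omega:=\sum_jn!|K_j|1_{Q_j}$ satisfies $\|\omega-\lambda\|_1\le\epsilon$. As $D\to\infty$, the following hold uniformly.*

1. *For the first family, let $g_j$ be real Fourier transforms of measures on $K_j$ with total variation at most $D^{n+1}$. There is a real polynomial $p$ of degree at most $D$, of size $e^{O(D)}$ on compact sets, with $pe^{-DV}=g_j(D\,\cdot)+o(1)$ on every $Q_j$.*
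2. *For the second family, let $F=pe^{-DV}$, where $\deg p\le(1-n^{-2})D$ and $\sup_{\mathbb R^n}|F|=1$. Then*
$$\omega\{|F|\ge1/2\}\ge4n^{-3n}/N.\tag{12}$$
*For a fixed smooth $\chi$ supported inside $Q_j$, the Fourier coefficients of $\chi F$ on $Q_j$ at frequencies outside $DK_j$ have absolute sum $o(1)$.*

*The cubes may be subdivided arbitrarily.*

*Proof.* We may assume that $\lambda$ is continuous with compact support. Write $z=x+is$ and $dd^c=(i/\pi)\partial\bar\partial$, and abbreviate plurisubharmonic to psh.

*Step 1: the weight.* By Vu [23, Theorem 1.1], a probability measure with bounded density and compact support on a smooth generic real submanifold of a compact Kähler manifold has a Hölder continuous Monge–Ampère potential. Applied to $\mathbb R^n\subset\mathbb{CP}^n$, this gives a continuous psh function $U$ with

$$U=\log(1+|z|)+O(1),\qquad(dd^cU)^n=\lambda(x)\,dx\ \text{ on }\mathbb R^n .$$

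Average $U(z)$ and $U(\bar z)$, and convolve twice in $x$ with a smooth probability density of small support. Call the result $U_1$, and let $V$ be its restriction to $\mathbb R^n$.

Dinew's inequality [11, Theorem 1.3] says that if locally bounded psh functions all have Monge–Ampère measure at least a given measure charging no pluripolar set, then so do their mixed products. The operator is also continuous under locally uniform convergence [3]. Hence $(dd^cU_1)^n\ge\lambda'dx$, where $\lambda'(x)$ is the minimum of $\lambda$ on a small ball about $x$. We arrange $\int\lambda'\ge1-\epsilon/10$.

Let $U_2$ be the largest psh function of growth at most $\log(1+|z|)+O(1)$ which is at most $V$ on $\mathbb R^n$. It exists because real cubes have continuous extremal functions. Then $U_2\ge U_1$, both equal $V$ on $\mathbb R^n$, and both are even in $s$. The total mass of $(dd^cU_2)^n$ is one.

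The second derivatives of $V$ are bounded. For real $a$, the function $\frac12(U_2(z+a)+U_2(z-a))-C|a|^2$ is therefore a competitor for $U_2$. So $U_2$, like $U_1$, is semiconcave in $x$.

*Step 2: the local spectra.* Plurisubharmonicity implies $\partial_x^2U_i+\partial_s^2U_i\succeq0$. Hence $U_i+C|s|^2$ is convex in $s$, and $U_i$ is locally Lipschitz. Its directional derivative in $s$ at a real point $x$ is $2\pi h_{K^i(x)}(s)$, for a symmetric compact convex set $K^i(x)$. Clearly $K^1(x)\subset K^2(x)$.

Every limit of $(U_i(x_0+tz)-V(x_0))/t$ as $t\downarrow0$ is Lipschitz, concave in $x$, and linear on $s=0$. A bounded concave function on $\mathbb R^n$ is constant, so the limit must be

$$\nabla V(x_0)\cdot x+2\pi h_{K^i(x_0)}(s).$$

For a convex function of $s$, the complex Monge–Ampère measure is $n!(2\pi)^{-n}dx$ times the real one. This limit thus has measure $n!|K^i(x_0)|\,dx$ on $\mathbb R^n$. Continuity of the operator and Fatou's lemma give

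$$n!|K^1(x)|\ge\lambda'(x),\qquad\int n!|K^2(x)|\,dx\le1 .$$

Both functions $n!|K^i(x)|$ are therefore within $\epsilon/2$ of $\lambda$ in $L^1$.

The second convolution makes $K^1(x)$ continuous. For the first family, take disjoint small closed cubes, and bodies slightly smaller than $K^1(x)$. Near $Q_j$ we then have, for some $c>0$,

$$U_1(x+is)\ge V(x)+2\pi h_{K_j}(s)+c|s|.\tag{13}$$

For $U_2$, monotonicity of convex difference quotients and Dini's theorem give

$$U_2(x+is)\le V(x)+2\pi h_{K_j}(s)-c|s|\tag{14}$$

near any $x_0$ such that $K^2(x_0)$ lies in the interior of $K_j$. Cover almost all of a large cube by finitely many dyadic cubes about Lebesgue points of $|K^2|$, using nearly minimal such bodies. On the remaining cubes, of arbitrarily small total volume, use a fixed large ball. This is the second family.

Extend $V$ and smooth cutoffs to complex arguments by Taylor polynomials of order $m$ in $is$, and denote the extensions by tildes. Their $\bar\partial$ derivatives are $O(|s|^m)$, and $\operatorname{Re}\tilde V=V+O(|s|^2)$. We also cut off the extended cutoffs at a small fixed $|s|$.

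*Step 3: part 1.* Choose cutoffs $\chi_j$ with disjoint supports, equal to one near $Q_j$. Put $P_0:=\sum_j\tilde\chi_je^{D\tilde V}g_j(Dz)$. By (13),

$$|\bar\partial P_0|\le CD^{n+2}|s|^me^{-cD|s|/2}e^{DU_1}\le CD^{n+2-m}e^{DU_1}.$$

Hörmander's theorem [15, Theorem 4.4.2] gives $P_1$ with $\bar\partial P_1=\bar\partial P_0$ and

$$\int|P_1|^2e^{-2DU_1}(1+|z|^2)^{-2}\le\int|\bar\partial P_0|^2e^{-2DU_1}.$$

By this growth bound, the entire function $P_0-P_1$ is a polynomial of degree at most $D$ and of the required size. On a ball of radius $1/D$ about $x$, we have the interior estimate [16]

$$|P_1(x)|\le C\big(D^n\|P_1\|_{L^2}+D^{-1}\sup|\bar\partial P_1|\big).$$

Since $U_1$ is locally Lipschitz, $|P_1|e^{-DV}=O(D^{2n+2-m})$ on $Q_j$. Take $m=2n+3$ and the real part of $P_0-P_1$.

*Step 4: part 2.* The definition of $U_2$ gives $|p|\le e^{DU_2}$. For $\xi\notin DK_j$, choose a unit vector $v$ with $\xi\cdot v-Dh_{K_j}(v)=\operatorname{dist}(\xi,DK_j)$. Apply Stokes' formula to $\tilde\chi pe^{-D\tilde V}e^{-2\pi i\xi\cdot z}$ on $\{x-itv:t\ge0\}$. By (14), the Fourier coefficient at $\xi$ is at most

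$$CD\big(D+\operatorname{dist}(\xi,DK_j)\big)^{-m-1}.$$

These bounds sum to $o(1)$ for large $m$.

The degree restriction gives $|F(x)|\le e^{CD}(1+|x|)^{-D/n^2}$. If the large cube is large enough, $|F|$ therefore attains its maximum at a point $x^*$ well inside it. Among the $Q_j$ within $D^{-1/2}$ of $x^*$, choose one with least $|K_j|$. By (14), the entire function

$$v\mapsto p(x^*+v/D)\exp(-DV(x^*)-\nabla V(x^*)\cdot v)$$

is bounded by $(1+o(1))e^{2\pi h_{K_j}(\operatorname{Im}v)}$ on bounded sets. Schwarz's lemma on complex lines shows that $|F|\ge1/2$ on $x^*+K_j^\circ/(100D)$. Mahler's bound $|K_j||K_j^\circ|\ge4^n/(n!)^2$ now gives (12). □

## 6 Proof of Theorem 2.2

We obtain matching bounds on the separating degree, and then pass to the test errors.

Fix $\gamma\in(0,1/4)$, and let $n$ be large in terms of $\gamma$ only. Let $\mu=(\mu_+,\mu_-)$ be the densities of $P$ on the two labels, so that $\bar\Gamma=\int\Gamma(\mu)$. For either choice of sign, define a number $\Lambda$ and a probability density $\lambda$ by

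$$\Lambda\lambda:=\big[\Gamma(\mu)\pm2\gamma|\mu|\big]^+ ,\qquad D:=\lceil(n!\Lambda\ell)^{1/n}\rceil .$$

Then $|\Lambda-\bar\Gamma|\le2\gamma$ and $N\sim\Lambda\ell$. If $\Lambda=0$ for the minus sign, the lower bound below is trivial. Apply Proposition 5.1, using the first family for the plus sign and the second for the minus sign.

Replace $\mu$ on $Q_j$ by its mean $\mu^j$, and dilate the cube by $D$. In the normalization of Section 4, this cube has mass $(1+o(1))N\omega(Q_j)$. A Poisson sample of intensity $\ell\mu^j$ then has normalized intensity tending to $a^j:=\mu^j/(\Lambda n!|K_j|)$.

As $\epsilon$ and the mesh tend to zero, $a^j$ tends in $\lambda$-measure to $a:=\mu/(\Lambda\lambda)$. This vector satisfies $\Gamma(a)\pm2\gamma|a|=1$ and $|a|\ge1$. Call $Q_j$ *good* if $a^j$ strictly satisfies the corresponding hypothesis of Proposition 4.1, and let $X$ be the union of the Poisson samples on the good cubes.

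For any $\epsilon'>0$, we can thus arrange that the other cubes have $\omega$-measure at most $\epsilon'$. We can also couple $X$ with the training sample so that, with probability tending to one, at most $\epsilon'\ell$ points of $X$ are not training points. For the plus sign, $|\mu|\le\Lambda\lambda/(2\gamma)$, so we can require the converse as well. We choose $\epsilon'$ sufficiently small after $n$ and $P$.

### 6.1 The Upper Bound

Apply Proposition 4.1(1) on the good cubes, and then Proposition 5.1(1). After multiplying by $e^{O(D)}$, we obtain a tame polynomial of degree at most $D$. By Markov's inequality, with probability at least $1-3n^{-n}-o(1)$ it satisfies $y_ip(x_i)\ge1$ at all but $n^{-2n}N$ training points. Lemma 3.2 repairs these points with additional degree $2D/n^2+O(1)$. By Proposition 3.3,

$$s_\ell/\ell\le(1+3/n)(\bar\Gamma+2\gamma)+o(1).\tag{15}$$

### 6.2 The Lower Bound

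A separating polynomial may vary exponentially in size, so the weights of Proposition 4.1(2) cannot be used against it directly. We first convert it into a bounded separating function of appreciable mass.

Let $\mathcal F$ be the space of functions $pe^{-DV}$ with $\deg p\le(1-n^{-2})D$, with the inner product of $L^2(\omega)$. Its dimension is at most $N$ for large $D$. Let $W$ be an independent standard Gaussian linear functional on $\mathcal F$. Let $F^*$ be the almost surely unique solution of

$$\text{maximize }W(F)\quad\text{subject to}\quad F\in\mathcal F,\quad\sup|F|\le1,\quad yF(x)\ge0\ \text{ on }X .$$

**Lemma 6.1** *Suppose a nonzero polynomial $p$ of degree at most $(1-3n^{-2})D$ satisfies $yp(x)\ge0$ on $X$. Then $\mathrm E_W\int|F^*|\,\omega\ge n^{-18n}$.*

*Proof.* Put $\hat p:=pe^{-DV}$ and $d:=\lfloor D/n^2\rfloor$. Let $\Pi$ be the reproducing kernel of the polynomials of degree at most $d$ in $L^2(|\hat p|\omega)$. Define

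$$B(x):=\Pi(x,x)|\hat p(x)|,\qquad F_z(x):=\Pi(x,z)^2\hat p(x)|\hat p(z)| .$$

Each $F_z$ lies in $\mathcal F$ and has the correct signs on $X$. Moreover,

$$\int|F_z(x)|\,\omega(dz)=B(x),\qquad|F_z(z)|=B(z)^2,\qquad\int B\,\omega=N_d\ge n^{-2n}N .$$

We have $B(x)=\sup_qq(x)^2|\hat p(x)|/\int q^2|\hat p|\omega$. Applying (12) to $q^2\hat p$ and to $F_z$ gives

$$B\le n^{3n}N,\qquad\|F_z\|\ge B(z)^2(n^{3n}N)^{-1/2}.$$

Hence $(n^{3n}N)^{-1}\int F_z1\{W(F_z)>0\}\,\omega(dz)$ is feasible. Since $\omega$ has mass at most two,

$$\mathrm E_WW(F^*)\ge\frac{\int B^2\omega}{\sqrt{2\pi}\,(n^{3n}N)^{3/2}}\ge n^{-9n}\sqrt N .$$

Cauchy–Schwarz gives $\mathrm E_W\|F^*\|^2\ge n^{-18n}$, and $|F^*|\le1$ completes the proof. □

Choose smooth cutoffs $0\le\chi_j\le1$ inside the good cubes, so that $\chi:=\sum\chi_j$ has $\int(1-\chi)\omega\le2\epsilon'$. Let $\alpha_i$ and the thinning $X'$ be given by Proposition 4.1(2) on these cubes. By Proposition 5.1(2) and Cauchy–Schwarz on each cube,

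$$\mathrm E\sum_{X'}\chi|F^*|(x_i)\le\mathrm E\sum_X\alpha_iy_i\,\chi F^*(x_i)\le\big(2e^{-n^2/2}+o(1)\big)N .$$

On the other hand, adding a point whose constraint already holds does not change $F^*$. At every position, one of the two labels has this property. The Mecke formula therefore bounds the left side below by $(c-o(1))N\,\mathrm E\int\chi|F^*|\omega$, where $c$ depends only on $\gamma$.

It follows that the hypothesis of Lemma 6.1 has probability at most

$$n^{18n}\big(2e^{-n^2/2}/c+2\epsilon'\big)+o(1)\le n^{-n}+o(1).$$

Suppose $d_\ell\le(1-4n^{-2})D$. Multiply a separating polynomial by the square of a nonzero polynomial vanishing at the at most $\epsilon'\ell$ additional points of $X$. For small $\epsilon'$, the product satisfies that hypothesis. Thus, with probability at least $1-n^{-n}-o(1)$,

$$N_{d_\ell}/\ell\ge(1-4/n)(\bar\Gamma-2\gamma).\tag{16}$$

By Proposition 3.3, the bounds (15) and (16) enclose both ratios in part 1 of the theorem. Both ratios are at most $1+o(1)$, by interpolation at points in general position. Letting $\gamma\to0$ slowly with $n$ proves part 1.

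### 6.3 The Test Errors

Suppose each label occurs at least twice. The kernel matrix is nonsingular, so the multipliers of (3) are unique. A point is therefore a support vector exactly when it violates the margin of the solution computed without it. The leave-one-out argument gives

$$M_\ell=\mathrm Es_{\ell+1}/(\ell+1)+o(1).$$

Since $R_\ell\le M_\ell$, this proves part 2.

For part 3, note that $M_\ell-R_\ell\le\mathrm P\{|f_\ell(x)|\le1\}$. Fix any $P_0$ satisfying Assumption 2.1, a cube $Q$ containing its support, and $0<\theta<1/(3n)$. Put $P_1:=(1-\theta)P_0+\theta P_r$, where $P_r$ is uniform on a cube of side $r$ in $Q$ and has fair labels. Let $P$ satisfy Assumption 2.1 and be within $\theta'<\theta$ of $P_1$ in total variation. We choose $\theta'$ and $r$ below.

By the proof of Proposition 3.3, with probability tending to one, $f_\ell$ is within $o(1)$ on $Q$ of a polynomial $p$ of degree at most $2(n!\ell)^{1/n}$. Suppose $P_0\{|f_\ell|\le1\}\ge\theta$. By (4), $\|p\|\le e^{C\ell_1}$, where $C$ depends only on $P_0,\theta,n$. Given $c>0$, the Taylor polynomial of $p$ of degree $\lceil c\ell_1\rceil$ approximates it on the small cube within $e^{C'\ell_1}r^{c\ell_1}$. For small $r$, this Taylor polynomial separates the training points in that cube.

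Couple the sample with one from $P_1$. With probability tending to one, the latter has at least $\theta\ell/2$ points from $P_r$, and the samples differ in at most $2\theta'\ell$ points. By Cover's count [8], polynomials of degree $\lceil c\ell_1\rceil$ realize at most $2^{\theta\ell/4}$ labelings of the points from $P_r$, even allowing $2\theta'\ell$ exceptions, if $c$ and $\theta'$ are small. These labels are fair, so the supposition has probability tending to zero.

Hence $\limsup(M_\ell-R_\ell)\le3\theta\le1/n$ throughout a neighborhood of $P_1$. The union of these neighborhoods over $P_0$ and $\theta$ is open and dense. Increasing $\varepsilon_n$ by $1/n$ proves part 3. □

## 7 Relation to the Nearest Neighbor Rule

The Cover–Hart formula bounds the limiting error of the nearest neighbor rule by $2R^*(1-R^*)$ in every dimension. Theorem 2.2 yields the sharp counterpart for Problem (3) in large dimension.

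**Corollary 7.1** *For $0<r<1/2$,*

$$\lim_{n\to\infty}\ \sup_{P:\,R^*\le r}\ \limsup_{\ell\to\infty}R_\ell=\Gamma(r),$$

*where $P$ satisfies Assumption 2.1. Moreover, $\Gamma(r)\sim2r\log(1/r)$ as $r\to0$.*

*Proof.* The function $\Gamma$ is concave and symmetric about $1/2$, so $\bar\Gamma\le\Gamma(R^*)\le\Gamma(r)$. This gives the upper bound.

For the lower bound, take $\eta$ constant and slightly below $r$, and perturb $P$ into the dense set of Theorem 2.2(3). Both $R^*$ and $\bar\Gamma$ are continuous in total variation.

Finally, as $b\to-\infty$, the two expectations in (1) are $(1+o(1))b^2$ and $\exp(-(1+o(1))b^2/2)$. Minimizing gives the asymptotic formula. □

Thus no constant multiple of $R^*$ bounds the limiting error of the hard margin Gaussian classifier in all dimensions. For small fixed noise and large $n$, its worst-case error exceeds that of the nearest neighbor rule by a factor of about $\log(1/R^*)$.

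## 8 Concluding Remarks

We determined the large-sample behavior of the Gaussian kernel CGS model at its hard margin end, in large dimension. The fitted value-at-risk is never exceeded on the sample, yet a new point exceeds it with probability close to $\mathrm E\Gamma(\eta(x))$. The same number gives the fraction of support vectors and the relative size of the simplest separating polynomial.

Three restrictions remain. We take $\ell\to\infty$ before $n\to\infty$, and obtain no rate for $\varepsilon_n$. The lower bound on the misclassification probability is proved only on an open dense set; to extend it, it would suffice to show that $\mathrm P\{|f_\ell(x)|\le1\}$ is small for every noisy distribution. Finally, we have not determined the error for a fixed $\beta$ strictly between $1-2R^*$ and $1$.

## References

[1] M. Bayati, M. Lelarge and A. Montanari, Universality in polytope phase transitions and message passing algorithms, *Ann. Appl. Probab.* 25 (2015) 753–822.

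[2] W. Beckner, Inequalities in Fourier analysis, *Ann. of Math.* 102 (1975) 159–182.

[3] E. Bedford and B.A. Taylor, The Dirichlet problem for a complex Monge–Ampère equation, *Invent. Math.* 37 (1976) 1–44.

[4] M. Belkin, S. Ma and S. Mandal, To understand deep learning we need to understand kernel learning, *Proc. ICML*, 2018.

[5] S. Bobkov and M. Ledoux, Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution, *Probab. Theory Related Fields* 107 (1997) 383–400. (Source of the exponential inequality in Lemma 4.3.)

[6] Yu.A. Brudnyi and M.I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR-Izv.* 7 (1973) 345–356.

[7] E.J. Candès and P. Sur, The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression, *Ann. Statist.* 48 (2020) 27–42.

[8] T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electron. Comput.* 14 (1965) 326–334.

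[9] T.M. Cover and P.E. Hart, Nearest neighbor pattern classification, *IEEE Trans. Inform. Theory* 13 (1967) 21–27.

[10] C. Cortes and V. Vapnik, Support-vector networks, *Mach. Learn.* 20 (1995) 273–297. (States the leave-one-out bound underlying Section 6.3.)

[11] S. Dinew, An inequality for mixed Monge–Ampère measures, *Math. Z.* 262 (2009) 1–15.

[12] D.L. Donoho and J. Tanner, Neighborliness of randomly projected simplices in high dimensions, *Proc. Natl. Acad. Sci. USA* 102 (2005) 9452–9457.

[13] E. Gardner, The space of interactions in neural network models, *J. Phys. A* 21 (1988) 257–270.

[14] J. Gotoh and A. Takeda, A linear classification model based on conditional geometric score, Discussion Paper 1096, Institute of Policy and Planning Sciences, University of Tsukuba, 2004.

[15] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

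[16] L. Hörmander and J. Wermer, Uniform approximation on compact sets in $\mathbb C^n$, *Math. Scand.* 23 (1968) 5–21.

[17] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[18] Yu. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, *IEEE Trans. Inform. Theory* 56 (2010) 3491–3501.

[19] N. Mallinar, J.B. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran, Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting, *Proc. NeurIPS*, 2022.

[20] M. Medvedev, G. Vardi and N. Srebro, Overfitting behaviour of Gaussian kernel ridgeless regression: varying bandwidth or dimensionality, arXiv:2409.03891, 2024.

[21] I. Steinwart, On the optimal parameter choice for $\nu$-support vector machines, *IEEE Trans. Pattern Anal. Mach. Intell.* 25 (2003) 1274–1284.

[22] V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Math. 1569, Springer, 1994.

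[23] D.-V. Vu, Complex Monge–Ampère equation for measures supported on real submanifolds, *Math. Ann.* 372 (2018) 321–367.
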